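# A Short Proof of the Power of Regularized $f$-Divergence Kernel Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the non-asymptotic power guarantee of Ribero, Schrab and Gretton for kernel $f$-divergence permutation tests. We view permuted data as another instance of the estimation problem, with likelihood ratio equal to one, so that a single lemma controls both the statistic and its permuted copies. A tangent-line identity handles smooth divergences, Total-Variation and Hockey-Stick at once. The only concentration tool is Hoeffding's inequality for a bounded sample mean. The test and the separation rate are those of the original theorem, and several of its hypotheses turn out to be unnecessary.

## 1 Introduction

A two-sample test decides from data whether two distributions $P$ and $Q$ differ, and a power guarantee says how large a difference it is sure to detect. Ribero, Schrab and Gretton (2026), henceforth RSG, measure this difference by an $f$-divergence. They fit a kernel estimate of $dP/dQ$ on about $N$ observations from each distribution, evaluate the variational formula for $D_f$ on about $\widetilde N$ further observations, and calibrate by permutation.

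Their main result (Theorem 3.2) assumes smoothness of order $\theta\in(1,2]$. It states that the level-$\alpha$ test has power at least $1-\beta$ whenever

$$
D_f(P\|Q)\gtrsim\Big(N^{-\frac{\theta-1}{2(\theta+1)}}+\widetilde N^{-\frac12}\Big)\sqrt{\ln\frac1{\min\{\alpha,\beta\}}}. \tag{1}
$$

**Contributions.** We derive this theorem from one estimation lemma and Markov's inequality. The table compares our argument with that of RSG, the only earlier proof we know of.

| Task | Proof of RSG | This proof |
|---|---|---|
| Ratio estimate | Resolvent perturbation, with concentration of covariance operators and of means | Two centred sample means |
| Divergence estimate | A Lipschitz argument for smooth $f$, and a bounded-density argument for non-smooth $f$ | One identity for every convex $f$ |
| Permuted ratio | Gram-matrix expansion and the permuted-MMD inequality of Kim (2021) | No separate argument |
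| Permuted statistic | Both cases of $f$ treated again | No separate argument |
| Permutation quantile | A quantile lemma of Kim and Schrab (2026) | Markov's inequality |

The proof gives explicit constants and removes three hypotheses: balanced sample sizes, a separate lower bound on $N$, and bounded densities for the estimated ratio. It also works for every number of permutations with which the test is able to reject. No result of RSG is used.

**Related Work.** The ratio estimator is due to Chen et al. (2024). RKHS error bounds for closely related estimators are given by Nguyen et al. (2023). Our bound on its stochastic error uses the residual identity of Smale and Zhou (2007) for kernel ridge regression.

Variational divergence estimation was developed by Nguyen et al. (2010). The gap in the variational formula is known to be a Bregman divergence (see Sugiyama et al., 2012). For Total-Variation, our use of this fact amounts to the classical risk bound for plug-in classifiers (Devroye et al., 1996, Chapter 2).

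The principle that permuted data resemble a null sample from the pooled distribution is familiar from asymptotic theory (e.g., Chung and Romano, 2013). Our sampling inequality is also known (Serfling, 1974; Pinelis, 1994; Schneider, 2016), and we reprove it for completeness. Domingo-Enrich et al. (2025) obtained power guarantees with the minimal number of permutations by a finer quantile comparison than ours. What we add is the reduction of the whole RSG theorem to a single lemma built from these ingredients.

Section 2 states the estimation lemma and Section 3 the power guarantees. Section 4 checks that all the cases of RSG are covered. The proofs are in Appendices A and B.

**Notation.** We write $R\psi=\int\psi\,dR$. The kernel $k$ is measurable, with separable RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi(z)=k(z,\cdot)$. The mean embedding of $R$ is $\mu_R=R\phi$, and its uncentred covariance operator is given by $\Sigma_Ru=R(u\phi)$. If $k$ is bounded by $K$, then

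$$
\|\phi(z)\|\le\sqrt K,\qquad \|u\|_\infty\le\sqrt K\,\|u\|,\qquad 0\preceq\Sigma_R\preceq K.
$$

Constants hidden by $\gtrsim$ do not depend on the sample sizes.

## 2 Estimating an $f$-Divergence on Original and Permuted Data

Let $f$ be convex with $f(1)=0$, let $f^*$ be its convex conjugate, and let $f'$ be a fixed choice of subgradient. By the definition of a subgradient,

$$
f^*(f'(s))=sf'(s)-f(s). \tag{2}
$$

For $P\ll Q$ with $r=dP/dQ$, it follows that

$$
D_f:=D_f(P\|Q)=Qf(r)=Pf'(r)-Qf^*(f'(r)). \tag{3}
$$

The data consist of four independent i.i.d. blocks. Two *training* blocks from $P$ and $Q$ have sizes $m,n$ and empirical measures $\widehat P,\widehat Q$. Two *held-out* blocks from $P$ and $Q$ have sizes $\widetilde m,\widetilde n$ and empirical measures $\widetilde P,\widetilde Q$. Put

$$
N=\min(m,n),\qquad \widetilde N=\min(\widetilde m,\widetilde n),\qquad \lambda=N^{-\frac1{2(\theta+1)}}.
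$$

The statistic $\widehat D$ of RSG is defined by

$$
\widehat h=(\Sigma_{\widehat Q}+\lambda)^{-1}(\mu_{\widehat P}-\mu_{\widehat Q}),\qquad
\widehat r=1+\widehat h,\qquad
\widehat D=\widetilde Pf'(\widehat r)-\widetilde Qf^*(f'(\widehat r)).
$$

This is the operator form analysed in their Appendix E.1. (Their printed Gram-matrix formula has the two sample labels interchanged.) If $f'(\widehat r)$ is undefined at a held-out point, $\widehat D$ may be assigned any value.

For a permutation $\sigma$ of all the observations, $\widehat D^\sigma$ is the statistic recomputed from the permuted data, including the fit of $\widehat r$.

**Assumption 2.1.** The kernel is bounded by $K$, and $r-1\in\mathcal H$. For some $\theta\in(1,2]$ we have $\mu_P-\mu_Q=\Sigma_Q^\theta w$ with $\|w\|\le W$.

The condition $r-1\in\mathcal H$ is implicit in RSG, who apply $\Sigma_Q$ to $r-1$ and measure $\widehat r-r$ in the norm of $\mathcal H$. It cannot simply be omitted: a constant kernel satisfies the other conditions for all $P,Q$ and gives $\widehat D=0$.

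**Assumption 2.2.** There are $L>0$, $\rho\in(0,1]$ and an interval $I$ on which $|f'|\le L$ and $|f^*\circ f'|\le L$. This interval contains $[1-\rho,1+\rho]$, and it contains $[r(z)-\rho,r(z)+\rho]$ for $Q$-almost every $z$.

Throughout, we set $A=2K+\sqrt K(1+K^\theta)W$.

**Lemma 2.1 (Original and permuted convergence).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\sigma$ be a uniform permutation independent of the data. For $\eta\in(0,1)$, put*

$$
t=\sqrt{8\ln(8/\eta)},\qquad
\varepsilon=At\,N^{-\frac{\theta-1}{2(\theta+1)}},\qquad
\Delta=2L\big(\varepsilon+t\widetilde N^{-1/2}\big).
$$

*If $\varepsilon\le\rho$, then*

$$
\mathbb P\big(|\widehat D-D_f|>\Delta\big)\le\eta
\qquad\text{and}\qquad
\mathbb P\big(|\widehat D^\sigma|>\Delta\big)\le\eta.
$$

## 3 Turning the Estimate Into Test Power

Draw permutations $\sigma_1,\dots,\sigma_B$ independently of the data. As in RSG, they are either i.i.d. uniform, or sampled uniformly without replacement from the non-identity permutations. Let $\widehat q$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of $\widehat D,\widehat D^{\sigma_1},\dots,\widehat D^{\sigma_B}$. The test rejects $H_0\colon P=Q$ when $\widehat D>\widehat q$.

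We assume $\alpha(B+1)\ge1$. Otherwise $\widehat q$ is the largest of these values, and the test never rejects.

**Theorem 3.1 (Asymptotic Power).** *Fix $P,Q$ satisfying Assumptions 2.1 and 2.2 with $D_f>0$. Then the power of the test tends to $1$ as $N,\widetilde N\to\infty$.*

This follows from the finite-sample guarantee.

**Theorem 3.2 (Non-asymptotic Power).** *Let $\alpha,\beta\in(0,1)$ and suppose Assumptions 2.1 and 2.2 hold. The test rejects with probability at least $1-\beta$ whenever*

$$
D_f(P\|Q)\ \ge\ 12L\Big(\frac A\rho\,N^{-\frac{\theta-1}{2(\theta+1)}}+\widetilde N^{-\frac12}\Big)\sqrt{\ln\frac{24}{\alpha\beta}}. \tag{4}
$$

If $\min\{\alpha,\beta\}\le1/2$, then $\ln\frac{24}{\alpha\beta}\le7\ln\frac1{\min\{\alpha,\beta\}}$. So condition (1) suffices, with constant $32L\max\{1,A/\rho\}$. This includes the range $(0,e^{-1})$ in which RSG take their confidence parameters. Replacing $1/2$ by any other number below $1$ changes only the constant.

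## 4 Smooth, Total-Variation and Hockey-Stick $f$-Divergences

Our Assumption 2.1 is that of RSG without the balance condition. Their Assumption 2.2 covers three cases, each of which satisfies ours.

**Smooth divergences.** Here $f$ is twice continuously differentiable on $(0,\infty)$ and $r\in[c,C]$, where $0<c<1<C$. Take $\rho=c/2$ and $I=[c/2,C+c/2]$. By (2) and continuity, $f'$ and $f^*\circ f'$ are bounded on $I$ by a constant $L$ depending only on $f,c,C$.

**Total-Variation.** For $f(s)=|s-1|/2$ we have $|f'|\le1/2$ and $f^*\circ f'=f'$. Take $I=\mathbb R$, $\rho=1$ and $L=1/2$.

**Hockey-Stick.** For $\gamma>0$, let $f(s)=(s-\gamma)_+-(1-\gamma)_+$. Then

$$
f'(s)=\mathbf 1(s\ge\gamma),\qquad f^*(f'(s))=\gamma\mathbf 1(s\ge\gamma)+(1-\gamma)_+.
$$

Take $I=\mathbb R$, $\rho=1$ and $L=\max\{1,\gamma\}$. The constant $(1-\gamma)_+$ vanishes for $\gamma\ge1$. For $\gamma<1$ it enforces the normalization $f(1)=0$ that RSG require. It shifts all $B+1$ statistics equally, so the test is unchanged.

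Theorem 3.2 therefore contains the theorem of RSG. Their consistency result is phrased for $P\ne Q$, but its proof uses $D_f>0$. We state the latter condition because a Hockey-Stick divergence can vanish when $P\neq Q$.

## 5 Conclusion

Two observations account for most of the simplification. Permuted data satisfy the smoothness assumption trivially, with $w=0$, so they need no analysis of their own. The variational objective is close to $D_f$ whenever $\widehat r$ is close to $r$, even where the witness $f'(\widehat r)$ is far from $f'(r)$, so non-smooth divergences need no special treatment. We make no claim that the rate (1) is optimal.

# Supplementary Material

## A Background

We call $U_1,\dots,U_a$ a *sample from $R$* in either of two situations:

- they are i.i.d. with law $R$;
- they are drawn uniformly without replacement from a list of $M>a$ points whose empirical measure is $R$.

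**Proposition A.1 (Hoeffding's inequality).** *Let $\widehat R$ be the empirical measure of a sample of size $a$ from $R$. Let $\psi$ take values in a separable Hilbert space, with $\|\psi\|\le b$ $R$-almost everywhere. Then, for $t>0$,*

$$
\mathbb P\big(\|(\widehat R-R)\psi\|>bt/\sqrt a\big)\le2e^{-t^2/8}.
$$

*Proof.* Rescale so that $b=1$. Write $\mathbb E_j$ for expectation given the first $j$ draws, and consider the martingale $S_j=\mathbb E_j(\widehat R-R)\psi$, which starts at $S_0=0$. Each later draw has conditional law $R$ in the i.i.d. case, and is uniform on the $M-j$ remaining points otherwise. Hence

$$
d_j:=S_j-S_{j-1}=\frac{\kappa_j}a\big(\psi(U_j)-\mathbb E_{j-1}\psi(U_j)\big),
$$

where $\kappa_j=1$ or $\kappa_j=1-\frac{a-j}{M-j}$, respectively. In both cases $\|d_j\|\le\delta:=2/a$.

The rest is the usual hyperbolic-cosine argument (cf. Pinelis, 1994). With $x=\|S_{j-1}\|$, we have

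$$
\|S_j\|^2\le x^2+\delta^2+2\langle S_{j-1},d_j\rangle.
$$

The right side lies in $[(x-\delta)^2,(x+\delta)^2]$, and its conditional mean is the midpoint of this interval. For $s>0$, the function $y\mapsto\cosh(s\sqrt y)$ is increasing and convex on $[0,\infty)$, as its power series shows. Bounding it by its chord gives

$$
\mathbb E_{j-1}\cosh(s\|S_j\|)\le\frac{\cosh(s(x-\delta))+\cosh(s(x+\delta))}2=\cosh(sx)\cosh(s\delta).
$$

Thus $\mathbb E\cosh(s\|S_a\|)\le\cosh(s\delta)^a\le e^{2s^2/a}$. Markov's inequality bounds the probability in the statement by $2\exp(2s^2/a-st/\sqrt a)$. Take $s=t\sqrt a/4$. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

We first check that the original and the permuted data both fit the following description, with $D=D_f$ and $D=0$ respectively.

**(a)** The training blocks are samples from distributions $P_0,Q_0$. With $\Sigma=\Sigma_{Q_0}$, we have $\mu_{P_0}-\mu_{Q_0}=\Sigma h$, where $h=\Sigma^{\theta-1}w$ and $\|w\|\le W$.

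**(b)** Given the training draws, the held-out blocks are samples from distributions $P_1,Q_1$. With $r=1+h$, we have $dP_1=r\,dQ_1$ and $Q_1f(r)=D$. Moreover, $[r-\rho,r+\rho]\subseteq I$ holds $Q_1$-almost everywhere.

No independence between the two blocks in (a), or between the two in (b), is required.

For the *original data*, take $P_0=P_1=P$ and $Q_0=Q_1=Q$. It suffices to check that $dP/dQ=1+h$ holds $Q$-almost everywhere. The function $u=dP/dQ-1-h$ lies in $\mathcal H$, and $\Sigma u=\mu_P-\mu_Q-\Sigma h=0$. Hence $Qu^2=\langle u,\Sigma u\rangle=0$.

For the *permuted data*, condition on all the observations, so that only $\sigma$ is random. Let $P_0=Q_0$ be their pooled empirical measure. Let $P_1=Q_1$ be the empirical measure of the observations that $\sigma$ does not assign to the training blocks. Then (a) and (b) hold with $w=h=0$, $r=1$ and $D=f(1)=0$.

It remains to deduce from (a) and (b) that $|\widehat D-D|\le\Delta$ with probability at least $1-\eta$. We apply Proposition A.1 once to each of the four blocks. Each application fails with probability at most $2e^{-t^2/8}=\eta/4$.

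**Training blocks.** Let $h_\lambda=(\Sigma+\lambda)^{-1}\Sigma h$, so that $h-h_\lambda=\lambda(\Sigma+\lambda)^{-1}\Sigma^{\theta-1}w$. For $x\ge0$,

$$
\frac{\lambda x^{\theta-1}}{x+\lambda}\le\lambda(x+\lambda)^{\theta-2}\le\lambda^{\theta-1}.
$$

The spectral theorem therefore gives

$$
\|h-h_\lambda\|\le W\lambda^{\theta-1},\qquad \|h_\lambda\|\le\|h\|\le K^{\theta-1}W. \tag{5}
$$

By (a), $\lambda h_\lambda=P_0\phi-Q_0[(1+h_\lambda)\phi]$. Together with the definition of $\widehat h$, this yields

$$
(\Sigma_{\widehat Q}+\lambda)(\widehat h-h_\lambda)=(\widehat P-P_0)\phi-(\widehat Q-Q_0)\big[(1+h_\lambda)\phi\big].
$$

The two integrands are fixed functions, bounded in norm by $\sqrt K$ and $\sqrt K+K^\theta W$. Since $\Sigma_{\widehat Q}\succeq0$, Proposition A.1 shows that, with probability at least $1-\eta/2$,

$$
\|\widehat h-h_\lambda\|\le\frac{(2\sqrt K+K^\theta W)\,t}{\lambda\sqrt N}.
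$$

Now $1/(\lambda\sqrt N)=\lambda^\theta\le\lambda^{\theta-1}$ and $t\ge1$. Adding the first bound in (5), we obtain on this event

$$
\|\widehat r-r\|_\infty\le\sqrt K\,\|\widehat h-h\|\le At\lambda^{\theta-1}=\varepsilon. \tag{6}
$$

**Held-out blocks.** Condition on training draws for which (6) holds, so that $g=f'(\widehat r)$ is a fixed function. Since $\varepsilon\le\rho$, both $r$ and $\widehat r$ lie in $I$ almost everywhere under $Q_1$, and hence under $P_1$. So $g$ and $f^*(g)$ are bounded by $L$ almost everywhere. By Proposition A.1, with conditional probability at least $1-\eta/2$,

$$
\big|\widehat D-\big(P_1g-Q_1f^*(g)\big)\big|\le2Lt\widetilde N^{-1/2}. \tag{7}
$$

By (2) and $dP_1=r\,dQ_1$, the population objective is the mean of the tangent to $f$ at $\widehat r$, evaluated at $r$:

$$
P_1g-Q_1f^*(g)=Q_1\big[f(\widehat r)+(r-\widehat r)f'(\widehat r)\big].
$$

As $|f'|\le L$ on $I$, both $|f(\widehat r)-f(r)|$ and $|(r-\widehat r)f'(\widehat r)|$ are at most $L\varepsilon$. The right side is therefore within $2L\varepsilon$ of $Q_1f(r)=D$. Combining this with (7) gives $|\widehat D-D|\le\Delta$, with total failure probability at most $\eta$.

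For the permuted data, averaging over the observations removes the initial conditioning. ∎

### B.2 Proof of Theorems 3.1 and 3.2

Take $\eta=\alpha\beta/3$ in Lemma 2.1, so that $t^2=8\ln\frac{24}{\alpha\beta}$. By (3), $D_f\le2L$. Since $12>4\sqrt8$ and $\rho\le1$, condition (4) gives

$$
2L\ \ge\ D_f\ >\ 4L\big(\varepsilon/\rho+t\widetilde N^{-1/2}\big)\ \ge\ 2\Delta.
$$

In particular $\varepsilon\le\rho$, so the lemma applies, and $\mathbb P(\widehat D\le\Delta)\le\eta$.

Let $V$ be the number of indices $i\le B$ with $\widehat D^{\sigma_i}>\Delta$. For uniform permutations, the lemma gives $\mathbb EV\le B\eta$. For draws without replacement from the $G\ge B$ non-identity permutations, it gives $\mathbb EV\le B\eta(G+1)/G$. In both cases $\mathbb EV\le(B+1)\eta$.

Put $j=\lfloor\alpha(B+1)\rfloor$. Then $j\ge\alpha(B+1)/2$, because $\alpha(B+1)\ge1$. The quantile $\widehat q$ is the $(j+1)$-th largest of the $B+1$ statistics, so $\widehat q>\Delta$ forces $V\ge j$. By Markov's inequality,

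$$
\mathbb P(\widehat D\le\widehat q)\ \le\ \mathbb P(\widehat D\le\Delta)+\mathbb P(V\ge j)\ \le\ \eta+\frac{2\eta}\alpha\ \le\ \beta.
$$

This proves Theorem 3.2. If $D_f>0$ is fixed, then for each $\beta$ condition (4) holds once $N$ and $\widetilde N$ are large enough, which proves Theorem 3.1. ∎
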